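# Localization Beyond M(M+1)/2 Locations: The Snapshot Cost for Independent Non-Gaussian Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the cost of passing the limit $N=M(M+1)/2$ on the number of locations whose every activity pattern can be recovered from the covariance of $M$ sensors. The sources are independent and share, up to scale, a non-Gaussian law with finite moments and finite Fisher information. Their unknown powers lie in a fixed interval $[1,K]$, $K\ge8$. Let $q$ be the first order above two with a nonzero cumulant. For $s\ge0$ and $N=M(M+1)/2+s\le\binom{M+q-1}{q}$, the best dictionary and estimator need $\Theta((M^2+(s/M)^q)\log M)$ noiseless independent snapshots to recover every support. For Laplace sources, $M^{3/2}$ locations can therefore be added at a constant-factor cost, while a Gaussian random dictionary of that size needs $\Omega(M)$ times as many snapshots. For a class of laws that includes the Laplace law, and large enough fixed $K$, we also determine the cost for every larger $N$ polynomial in $M$.**

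***Index Terms*—Source localization, support recovery, cumulants, minimax lower bounds**

## I. Introduction

Source localization asks which of $N$ candidate locations are active, given $L$ snapshots from $M$ sensors. With instantaneous mixing and no noise, the snapshots are

$$y_t=\sum_{j=1}^N\sqrt{\gamma_j}\,a_jx_{jt},\qquad t=1,\dots,L, \tag{1}$$

where $A=[a_1\dots a_N]\in\mathbb R^{M\times N}$ is a known dictionary, $x_{jt}$ are the source signals, and $\gamma_j\ge0$ are unknown powers. We want the support $S=\{j:\gamma_j>0\}$.

Balkan, Kreutz-Delgado and Makeig [1] proved that sparse Bayesian learning (M-SBL) [2] recovers a support of any size if the sources are sample-wise orthogonal and the matrices $a_ja_j^T$ are linearly independent. The second condition confines their guarantee to $N\le M(M+1)/2$. They motivate the first by the independence of audio and brain sources. Independence is stronger than lack of correlation, so it is natural to ask how far past this line it can take us with a given number of snapshots.

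Later work gave finite-sample guarantees for covariance methods with up to order $M^2$ active sources [3], [4]. Ramesh, Murthy and Tyagi [5] found the optimal order $(k/M)^2\log(k(N-k))$ for $k>2M$ sources when each snapshot has a fresh random dictionary. That model has no barrier at $M(M+1)/2$. For a fixed array, higher-order cumulants are known to identify more sources than the covariance does [6], [7], but identifiability does not determine the snapshot cost. Anderson et al. [8] gave exponential lower bounds for underdetermined independent component analysis in fixed dimension. We know of no published bounds that determine the cost of crossing the line of [1].

In this paper, we determine that cost up to constants, optimized over all dictionaries and all estimators. Under the assumptions of Section II, $s$ locations beyond the line cost $\Theta((M^2+(s/M)^q)\log M)$ snapshots, as long as $N\le\binom{M+q-1}{q}$. The second term depends on the excess $s$ and not on $N$.

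The upper bound uses a dictionary that divides the work between two cumulant orders. The lower bound finds, in an arbitrary dictionary, about $s$ sources each of which can be switched on without changing the covariance, by adjusting the other powers.

Section II gives the model, the dictionary and the estimator. Section III proves the matching lower bounds. Section IV compares optimal and random dictionaries, and Section V concludes.

## II. Cumulant Localization

We assume that the $x_{jt}$ are i.i.d., with a known non-Gaussian law of mean zero and variance one. The law has finite moments of all orders. It also has an absolutely continuous density $f$ whose score $\psi=-f'/f$ satisfies $E\psi^2<\infty$. We call $\gamma$ *admissible* if every $\gamma_j\in\{0\}\cup[1,K]$.

Let $\kappa_r$ be the $r$-th cumulant of the law, and call $r\ge2$ an *order* if $\kappa_r\ne0$. By Marcinkiewicz's theorem there are infinitely many orders. Put $D_r=\binom{M+r-1}{r}\le M^r$. Throughout, $p<q$ are consecutive orders, $M$ is sufficiently large, and

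$$N=D_p+s\le D_q,\qquad s\ge0.$$

The line of [1] is the case $p=2$, $s=0$. Positive constants $c,C$ depend only on the law, $K$ and $q$.

*The dictionary.* For $m\le M$, split the sensors into blocks with sizes in $[m,2m)$. We use two kinds of columns.

- *Inner columns.* For each set of $q$ sensors inside one block, take its indicator vector times $m^{-(q-1)/2}$.
- *Outer columns.* For $i\le p$, there are $\binom{p-1}{i-1}$ monomials of degree $p$ in $i$ variables that involve every variable. Fix equally many points of $\mathbb R^i$ at which their evaluation matrix is invertible. On each set of $i$ sensors not inside one block, place these vectors times $\alpha_i=M^{-(p-1)/2+(p-i)/p}$.

For $p=2$, the outer columns can be taken to be $(e_i+e_j)/\sqrt M$ with $i,j$ in different blocks.

If the block sizes are $m_b$ and $m$ is at least a constant $m_0$, the number of columns is

$$D_p+\sum_b\left[\binom{m_b}{q}-\binom{m_b+p-1}{p}\right]\ge D_p+c_0Mm^{q-1}.$$

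Take the least $m\ge m_0$ with $c_0Mm^{q-1}\ge s$, so that $m^{q-1}\le C(1+s/M)$. Surplus columns are treated as inactive. Suppose for now that $m\le M$.

*The estimator.* Every sensor has variance at most $C+C\sum_iM^{i-1}\alpha_i^2\le C$. By the Marcinkiewicz–Zygmund inequality, its moments of each fixed order are bounded. For $L\ge M^2$, truncate each product of at most $q$ sensor readings at $L^{1/4}$. With probability $1-o(1)$ this changes no sample, and it changes each mean by $O(1/L)$. Bernstein's inequality and a union bound then show that, with probability $1-o(1)$, all sample joint moments of order at most $q$ have error at most $\eta=C\sqrt{(\log M)/L}$. The same holds for joint cumulants, which are fixed polynomials in these moments.

The joint cumulant of the $q$ sensors of an inner column $j$ equals $\kappa_qm^{-q(q-1)/2}\gamma_j^{q/2}$, because no other column meets all of them. This gives $\gamma_j^{q/2}$ with error at most $C\eta m^{q(q-1)/2}$.

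For the outer columns we solve for $\gamma_j^{p/2}$, in decreasing order of the number of sensors they meet. Let $Z$ be a set of $i$ sensors not inside one block, and consider the order-$p$ cumulants that involve exactly the sensors in $Z$. Inner columns contribute nothing. The columns placed on $Z$ contribute through a fixed invertible matrix times $\kappa_p\alpha_i^p$. For each $i'>i$, there are $O(M^{i'-i})$ further contributing columns, with coefficients $O(\alpha_i^pM^{i-i'})$. By induction, every error is at most $C\eta/\alpha_p^p=C\eta M^{p(p-1)/2}$.

Thresholding all these estimates at $1/2$ recovers $S$ with probability $1-o(1)$ once

$$L\ge C\left(M^{p(p-1)}+(s/M)^q\right)\log M. \tag{2}$$

If $m>M$, then $s>c_0M^q$. In that case use only outer columns, with $q$ in place of $p$ and all sensor sets allowed. There are $D_q$ of them, and $CM^{q(q-1)}\log M$ snapshots suffice, so (2) holds again.

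## III. Analysis

### A. Nearly Indistinguishable Powers

Now let $A$ be arbitrary. We may assume that no column is zero, since recovery is otherwise impossible. Set

$$\epsilon=\frac1{4q},\qquad R=4q(q^2+q+1),\qquad g=R^2+R+1,$$

and let $0<\beta\le M^{-2\epsilon}$. We first limit the influence of any single column. The following reweighting lemma is due to Cohen et al. [9]; we include a proof.

**Lemma 1.** There is $w\in[0,1]^N$, with at most $M/\beta$ entries different from 1, such that $w_ja_ja_j^T\preceq\beta\Sigma_w$ for all $j$, where $\Sigma_w=\sum_jw_ja_ja_j^T$.

*Proof.* For $\zeta>0$, maximize $\beta\sum_j\log w_j-\log\det(\Sigma_w+\zeta I)$ over $(0,1]^N$. The maximum is attained. At it, $w_ja_j^T(\Sigma_w+\zeta I)^{-1}a_j\le\beta$, with equality if $w_j<1$. The left sides sum to at most $M$. Let $\zeta\to0$ along a subsequence on which $w$ converges. □

We keep the columns with $w_j=0$ inactive and drop them from the notation. The others lie in the range of $\Sigma_w$, where we change coordinates to $u_j=\Sigma_w^{-1/2}a_j$. Write $W=\{j:w_j=1\}$ and $\ell_j=\|u_j\|^2$. Then

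$$\sum_jw_ju_ju_j^T=I,\qquad w_j\ell_j\le\beta,\qquad\sum_{j\in W}\ell_j\le M. \tag{3}$$

Assign the columns independently and uniformly to groups $G_0,\dots,G_g$. By the matrix Chernoff bound [10], each of the inequalities

$$\sum_{j\in G_l}w_ju_ju_j^T\succeq\frac{I}{2g+2} \tag{4}$$

fails with probability at most $Me^{-1/(8(g+1)\beta)}=o(1)$. Fix a partition satisfying all of them. We remain free to choose which group is called $G_0$.

For a polynomial $Q(\xi)=\sum_r\langle Q_r,\xi^{\otimes r}\rangle$ with symmetric coefficient tensors, let $\|Q\|=\sum_r\|Q_r\|$, where tensors carry the Frobenius norm. This norm is submultiplicative. Define

$$T_r(\gamma)=\sum_{j\in W}\gamma_j^{r/2}u_j^{\otimes r},\qquad H_\gamma(\xi)=\sum_{r=2}^R\frac{\kappa_r}{r!}\langle T_r(\gamma),\xi^{\otimes r}\rangle,$$

and $d(\gamma,\gamma')=\|H_\gamma-H_{\gamma'}\|$. Let $\gamma(t)=(1-t)\gamma'+t\gamma$. We say that $\gamma$ is *close* to $\gamma'$ if:

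- both are admissible, and they agree outside $W$;
- both are positive on $G_1\cup\dots\cup G_g$;
- $d(\gamma(t),\gamma)\le M^{-\epsilon}$ for all $t\in[0,1]$.

The last condition is easy to check. By (3), the matrix $[u_j]_{j\in W}$ has operator norm at most one, so $\|\sum_Wv_ju_j^{\otimes r}\|^2\le\sum_Wv_j^2\ell_j^{r-1}$. Also, $T_2$ is linear and $x\mapsto x^{r/2}$ is Lipschitz on $[0,K]$. Hence

$$d(\gamma(t),\gamma)^2\le C\|T_2(\gamma)-T_2(\gamma')\|^2+C\beta\sum_{j\in W}\ell_j(\gamma_j-\gamma_j')^2. \tag{5}$$

The next lemma shows that $d$ limits every estimator, whether or not it uses cumulants. Its tools are the cumulant expansion [11] and integration by parts, which is used for total variation expansions in [12].

**Lemma 2.** Let $\mathcal H$ be a set of at least $M$ vectors with distinct supports. Suppose each $\gamma\in\mathcal H$ is close to the same $\gamma'$ and has $d(\gamma,\gamma')\le d_0$. An estimator that finds the support with probability at least $2/3$ for every $\gamma\in\mathcal H$ needs

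$$L\ge\min\{M^{q^2},\ c\,d_0^{-2}\log|\mathcal H|\}.$$

*Proof.* Fix $\gamma\in\mathcal H$. Let $y(t)=\sum_j\sqrt{\gamma_j(t)}\,u_jx_j$ be one snapshot. Let $h$ be smooth and compactly supported, with $|h|\le1$.

*Step 1: moving derivatives off $h$.* For $1\le l\le g$, put

$$\Sigma_l=\sum_{j\in G_l}\gamma_j(t)u_ju_j^T,\qquad z_l=\Sigma_l^{-1}\sum_{j\in G_l}\sqrt{\gamma_j(t)}\,u_j\psi(x_j).$$

The $z_l$ are independent and centered. By (4), their covariances satisfy $(E\psi^2)\Sigma_l^{-1}\preceq CI$. Conditionally on the sources outside $G_l$, integration by parts gives $E\nabla h(y(t))=E[z_lh(y(t))]$. Using one group per derivative, we get, for any tensor $T$ of order $1\le r\le g$,

$$E\langle T,\nabla^rh(y(t))\rangle=E[\langle T,z_1\otimes\dots\otimes z_r\rangle\,h(y(t))].$$

The factor multiplying $h$ is centered and has variance at most $C\|T\|^2$. So for each $Q$ of degree at most $g$ there is a random variable $U_Q$, not depending on $h$, with

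$$E[(Q(\nabla)h)(y(t))]=E[U_Qh(y(t))],\quad EU_Q=Q(0),\quad\operatorname{Var}U_Q\le C\|Q-Q(0)\|^2. \tag{6}$$

In particular, the left side is $O(\|Q\|)$. This remains true if one source of $W$ is deleted from $y(t)$, since that lowers (4) by at most $\beta I$.

*Step 2: differentiating along the segment.* For smooth $\phi$ with bounded derivatives,

$$E[x\phi(x)]=\sum_{r=2}^R\frac{\kappa_r}{(r-1)!}E\phi^{(r-1)}(x)+O(\sup|\phi^{(R)}|). \tag{7}$$

For polynomials of degree below $R$, this is the moment–cumulant recursion. Taylor's theorem gives the general case.

Let $F=Q(\nabla)h$ with $\deg Q\le R^2$. Take $j\in W$ with $v=\gamma_j(t)>0$, and let $y^{(j)}$ be $y(t)$ without source $j$. The derivative of $EF(y(t))$ with respect to the $j$-th power is $E[x\phi(x)]$, where

$$\phi(x)=\frac1{2\sqrt v}\,E[(\partial_{u_j}F)(y^{(j)}+\sqrt v\,u_jx)].$$

Step 1, applied to translates of $h$, gives $\sup|\phi^{(R)}|\le C\beta^{(R+1)/2}\|Q\|$. The $r$-th term of (7) is $\frac{\kappa_r}{r!}\frac{d(v^{r/2})}{dv}E\,\partial_{u_j}^rF(y(t))$. For $0<t<1$ every power that varies is positive. Writing $H_t=H_{\gamma(t)}$ and summing over $j$, we obtain

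$$\frac d{dt}EF(y(t))=E[(\dot H_t(\nabla)F)(y(t))]+O(N\beta^{(R+1)/2}\|Q\|). \tag{8}$$

Now take $Q_t=\sum_{i=0}^R(H_1-H_t)^i/i!$. Then $\|Q_t\|\le C$, $\|\dot H_t\|\le CN$, and

$$\dot Q_t+Q_t\dot H_t=(H_1-H_t)^R\dot H_t/R!.$$

By (6), (8) and closeness, the derivative of $E[(Q_t(\nabla)h)(y(t))]$ is $O(NM^{-\epsilon R})=O(M^{-q^2-1})$. Since $Q_1=1$, integration gives

$$|Eh(y(1))-E[U_{Q_0}h(y(0))]|\le CM^{-q^2-1}, \tag{9}$$

where $EU_{Q_0}^2\le1+Cd_0^2$.

*Step 3: passing to $L$ snapshots.* Let $P_\gamma$ be the law of one snapshot. Let $\nu$ be the signed measure with density $E[U_{Q_0}\mid y(0)]$ relative to $P_{\gamma'}$. By (9), $P_\gamma$ and $\nu$ differ by $O(M^{-q^2-1})$ in total variation. For $L\le M^{q^2}$, their $L$-fold products therefore differ by $o(1)$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies

$$P_\gamma^{\otimes L}(\mathcal E)\le e^{CLd_0^2}\,P_{\gamma'}^{\otimes L}(\mathcal E)^{1/2}+o(1).$$

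Some $\gamma\in\mathcal H$ has a support that the estimator outputs with probability at most $1/|\mathcal H|$ under $\gamma'$. Its success probability is at most $e^{CLd_0^2}|\mathcal H|^{-1/2}+o(1)$, which proves the claim. □

We also need many null vectors, each of which switches on one source and disturbs the others little. The next lemma is a weighted form of the Dvoretzky–Rogers factorization of Bourgain and Szarek [13].

**Lemma 3.** Let $V\subset\mathbb R^W$ be a subspace of dimension $n$. There are a set $J\subset W$ of size $\lfloor n/4\rfloor$ and a linear map $\Delta:\mathbb R^J\to V$ such that, for all $b$,

$$(\Delta b)|_J=b,\qquad\|\Delta b\|_\infty^2\le12\|b\|^2,\qquad\sum_{j\in W}\ell_j(\Delta b)_j^2\le\frac{12M}n\|b\|^2. \tag{10}$$

*Proof.* The Kiefer–Wolfowitz theorem [14] gives a probability vector $\pi$ with $\|v\|_\infty^2\le n\sum_j\pi_jv_j^2$ on $V$. Choose a rational probability vector $\mu$ with $\mu_j\ge\max\{\pi_j/3,\ell_j/(3M)\}$, and give $V$ the norm $\|v\|_\mu^2=\sum_j\mu_jv_j^2$. Let $k_j\in V$ represent the functional $v\mapsto v_j$. In an orthonormal basis, $\sum_j\mu_jk_jk_j^T=I$.

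Restricted invertibility [15] states that any $n_0$ vectors in $\mathbb R^n$ whose outer products sum to $I$ include $\lfloor n/4\rfloor$ vectors with Gram matrix at least $nI/(4n_0)$. Take a common denominator $n_0$ of the $\mu_j$, and apply this to $n_0\mu_j$ copies of each $k_j/\sqrt{n_0}$. We obtain distinct $k_j$, $j\in J$, with Gram matrix at least $nI/4$.

Let $\Delta b$ be the element of $V$ of least norm that equals $b$ on $J$. Then $\|\Delta b\|_\mu^2\le4\|b\|^2/n$, and (10) follows from the choice of $\mu$. □

### B. The Optimal Number of Snapshots

**Definition.** $L^*(M,N)$ is the least $L$ for which some dictionary and some estimator recover the support with probability at least $2/3$ for every admissible $\gamma$.

**Theorem 1.** Assume the source model of Section II with $K\ge8$, and let $q$ be the first order above 2. If $s\ge0$ and $N=M(M+1)/2+s\le D_q$, then

$$L^*(M,N)=\Theta\left(\left(M^2+(s/M)^q\right)\log M\right).$$

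Moreover, if $s\ge M^{1+1/q}$, a dictionary with largest leverage $\lambda=\max_ja_j^T(AA^T)^+a_j$ needs

$$L\ge c\,(s/M)^2\lambda^{2-q}\log M. \tag{11}$$

**Theorem 2.** Assume the same source model. Let $p_0<p<q$ be consecutive orders with $1+p(p-1)/q>p_0$, and let $K\ge32q^2$. If $s\ge0$ and $N=D_p+s\le D_q$, then

$$L^*(M,N)=\Theta\left(\left(M^{p(p-1)}+(s/M)^q\right)\log M\right).$$

The upper bounds are (2), and for fixed $q$ the estimator runs in polynomial time. The two lower bounds share the following construction.

Suppose $s\ge M^{1+1/q}$ and $|W|\ge N-s/2$. Symmetric tensors of order $p$ span at most $D_p$ dimensions. Hence there is a subspace $V$ of dimension $\lceil s/2\rceil$ on which $\sum_Wv_ju_j^{\otimes p}=0$. Apply Lemma 3 to $V$. Let $G_0$ be a group containing the most elements of $J$, and restrict $J$ and $\Delta$ to those elements. Then (10) still holds, $J\subset G_0$, and $cs\le|J|\le s$.

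For $q\le r\le R$, fix a compactly supported $C^2$ function $\varphi_r$ with $\varphi_r(0)=0$ and $\varphi_r(x)=x^{r/p}$ on $[1,K]$. Put $\Phi_r(\theta)=\sum_W\varphi_r(\theta_j)u_j^{\otimes r}$. When the entries of $\theta$ lie in $\{0\}\cup[1,K]$, this is $T_r(\gamma)$ for $\gamma_j=\theta_j^{2/p}$. For every $\theta\in\mathbb R^W$ and every choice of signs,

$$\sum_{i\in J}\|\Phi_r(\theta\pm\Delta e_i)-\Phi_r(\theta)\|^2\le C\beta^{q-2}M^2/s. \tag{12}$$

To prove (12), expand each difference to first order. Up to sign, the linear terms are the columns of the product of

$$\left[\varphi_r'(\theta_j)\,\ell_j^{-1/2}u_j^{\otimes r}\right]_{j\in W}\quad\text{and}\quad\operatorname{diag}(\ell)^{1/2}\Delta.$$

The first matrix has squared Frobenius norm at most $C\sum_W\ell_j^{r-1}\le C\beta^{r-2}M$. The second has squared operator norm at most $CM/s$ by (10). Each of the at most $s$ remainders has norm at most $C\sum_W\Delta_{ji}^2\ell_j^{r/2}\le C\beta^{r/2-1}M/s$. Together these give (12).

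*Proof of Theorem 1.* We begin with the term $M^2\log M$, using single-source alternatives as in [5]. Keep only $D_2$ columns and take $\beta=2M/D_2$, so that $|W|\ge D_2/2$. Choose $G_0$ with $|W\cap G_0|\ge cM^2$. Let $\gamma'$ be the all-ones vector, and form $\mathcal H$ by switching off one source of $W\cap G_0$ at a time. Along each segment $d\le C\beta$. Lemma 2 gives $L\ge cM^2\log M$.

This proves the lower bound when $s<M^{1+1/q}$. For larger $s$, use all $N$ columns and put $\beta=\min\{\lambda,2M/s\}$. If $\beta=\lambda$, the weights $w_j=1$ satisfy (3). Otherwise use Lemma 1. In both cases $|W|\ge N-s/2$, so the shared construction applies with $p=2$.

Let $\gamma'$ equal $0$ on $J$, $9/2$ on $W\setminus J$, and $1$ outside $W$. For $i\in J$, set

$$\gamma^{(i)}=\gamma'+\Delta e_i.$$

These vectors are admissible because $\sqrt{12}<7/2$ and $K\ge8$. Their supports are distinct, and they all have the same $T_2$ as $\gamma'$. By (5) and (10), $d^2\le C\beta M/s\le CM^{-2/q}$ along each segment, so each is close to $\gamma'$.

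The cumulants strictly between orders 2 and $q$ vanish. Summing (12) over $q\le r\le R$ therefore shows that at least half of the $i\in J$ satisfy

$$d(\gamma^{(i)},\gamma')^2\le C\beta^{q-2}(M/s)^2.$$

Apply Lemma 2 to these vectors. It gives $L\ge c(s/M)^2\beta^{2-q}\log M$, a quantity below $M^{q^2}$ because $\beta\ge1/N$. The bound $\beta\le2M/s$ now yields the term $(s/M)^q\log M$, and $\beta\le\lambda$ yields (11). □

*Proof of Theorem 2.* We first show that

$$s\ge M^{p_0+1/q}\quad\text{implies}\quad L\ge c(s/M)^q\log M. \tag{13}$$

This step does not use the assumed inequality between the orders. The new difficulty is that null vectors preserve $T_p$ but need not preserve the lower orders. We switch on many sources at once and match the lower orders by counting.

Take $\beta=2M/s$, and apply Lemma 1 and the shared construction. Put $\rho=M^{-1/(2q)}$ and $\tau=8q(q+1)$. Let $b\in\{0,1\}^J$ have independent Bernoulli($\rho$) entries, and define

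$$\theta(b)=\theta^0+\Delta(b-\rho\mathbf 1),$$

where $\theta^0$ equals $\rho$ on $J$ and $\tau+1$ on $W\setminus J$. Thus $\theta(b)=b$ on $J$. With probability at least $1/2$, the following three properties all hold.

1. The number of ones in $b$ lies in $[\rho|J|/2,\,2\rho|J|]$. This follows from Chebyshev's inequality.

2. On $W\setminus J$ we have $1\le\theta_j(b)\le2\tau+1\le K$. Indeed, each row of $\Delta$ has norm at most $\sqrt{12}$ by (10). Bennett's inequality [16] bounds the failure probability for one coordinate by
$$2(e\sqrt{12}\,\rho/\tau)^{\tau/\sqrt{12}}\le2\rho^{\tau/4}=2M^{-q-1},$$
and there are at most $M^q$ coordinates.

3. For $q\le r\le R$, we have $\|\Phi_r(\theta(b))-E\Phi_r(\theta(b))\|^2\le C\rho s\beta^q$. Flipping $b_i$ changes $\theta$ by $\pm\Delta e_i$. The Efron–Stein inequality [16] therefore bounds the mean of the left side by $\rho$ times the bound in (12), and Markov's inequality applies.

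Call such $b$ *good*. Each good $b$ has probability at most $\rho^{\rho|J|/2}$, so there are at least $\exp(c\rho s\log M)$ of them. Each defines an admissible $\gamma$, equal to $\theta(b)^{2/p}$ on $W$ and to $1$ outside. These vectors have distinct supports and the same $T_p$.

For $r\le p_0$, the tensor $T_r(\gamma)$ lies in a ball of radius $CN$ and dimension at most $M^{p_0}$. Cut the product of these balls into $\exp(O(M^{p_0}\log M))$ cells of diameter at most $\beta^{q/2}$. Since $\rho s\ge M^{p_0+1/(2q)}$, one cell contains a family $\mathcal H$ with $\log|\mathcal H|\ge c\rho s\log M$.

Fix $\gamma'\in\mathcal H$. By the cell diameter and property 3, every $\gamma\in\mathcal H$ satisfies $d(\gamma,\gamma')^2\le C\rho s\beta^q$. Also $|\gamma_j-\gamma_j'|\le|\theta_j-\theta_j'|$ on $W$. So (5), (10) and property 1 give

$$d(\gamma(t),\gamma)^2\le C\beta^q+C\rho M^2/s\le M^{-2\epsilon},$$

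where we used $p_0\ge2$. Thus $\gamma$ is close to $\gamma'$, and Lemma 2 proves (13).

To obtain the term $M^{p(p-1)}\log M$, keep $D_p$ columns and use the orders $(p_0,p)$ in place of $(p,q)$. The excess is then $D_p-D_{p_0}\ge cM^p$. Theorem 1 gives the term if $p_0=2$, and (13) gives it otherwise.

Finally, $(s/M)^q$ exceeds $M^{p(p-1)}$ only if $s>M^{1+p(p-1)/q}$. This exponent is a multiple of $1/q$ greater than $p_0$, so (13) applies there. □

### C. Remarks

Theorem 1 can be read as a resolution limit. For $CM^2\log M\le L\le cM^{q(q-1)}\log M$, the largest $N$ for which every support can be recovered is

$$\frac{M(M+1)}2+\Theta\left(M\left(\frac L{\log M}\right)^{1/q}\right).$$

The second term cannot come from the covariance alone. If $N>M(M+1)/2$, there is a relation $\sum_jv_ja_ja_j^T=0$ with $v_i=1=\|v\|_\infty$ for some $i$. Let $\gamma$ be $0$ at $i$ and $2$ elsewhere. Then $\gamma$ and $\gamma+v$ have different supports and the same covariance. This is consistent with the recovery above the line observed in [1], which concerned random supports of size $N/4$ or $N/2$.

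The condition on the orders in Theorem 2 holds whenever $(p_0,q)=(p-1,p+1)$ or $(p-2,p+2)$. The two theorems therefore cover every polynomial $N\ge D_2$, for large enough fixed $K$, if all cumulants above the first are nonzero. They also do so for symmetric laws with all even cumulants nonzero, such as the Laplace and logistic laws.

The lower bounds apply to physical dictionaries such as EEG lead fields. If only supports of size at most $k$ are required, they apply with $N$ replaced by $k$. The upper bounds require the freedom to design the dictionary. We have not optimized the constants or the requirements on $K$.

## IV. Comparison With Random Dictionaries

Let $A$ have independent standard Gaussian entries, with $D_2\le N\le D_q$ as in Theorem 1. With probability $1-o(1)$, all $\|a_j\|^2\le2M$ and $AA^T\succeq NI/2$, so $\lambda\le4M/N$. For $s\ge M^{1+1/q}$, (11) then gives

$$L\ge c\,(s/M)^2(N/M)^{q-2}\log M.$$

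When $s\ge M^{1+2/q}$, this exceeds the optimum by a factor of order $(N/s)^{q-2}$. Table I evaluates the two bounds for Laplace sources. Near the line, an optimal dictionary must give some columns far more than the average leverage, which a Gaussian dictionary does not do.

TABLE I
SNAPSHOTS DIVIDED BY $\log M$, FOR LAPLACE SOURCES ($q=4$)

| Excess $s$ | Best dictionary | Gaussian dictionary |
|---|---|---|
| $M^{3/2}$ | $\Theta(M^2)$ | $\Omega(M^3)$ |
| $M^{7/4}$ | $\Theta(M^3)$ | $\Omega(M^{7/2})$ |
| $M^2$ | $\Theta(M^4)$ | $\Omega(M^4)$ |

## V. Conclusion

We determined the snapshot cost of recovering every support beyond the line $N=M(M+1)/2$, for independent non-Gaussian sources with finite moments, finite Fisher information and powers in a fixed range $[1,K]$, $K\ge8$. Order $M^{1+2/q}$ extra locations cost only a constant factor. After that, and up to $N=D_q$, the cost grows as the $q$-th power of the excess, and no dictionary or estimator does better. Under the conditions of Theorem 2, the same law governs the later cumulant thresholds.
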